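# How Much Can Overlap Information Shrink the Search Tree of a Chance-constrained Program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the big-$M$ formulation of a chance-constrained program with random right-hand side and $n$ equally likely scenarios. Lv, Chen, Dai, and Tong observed that the subproblems in its search tree overlap, and they reduced the overlap by dominance-based branching and by node pruning and variable fixing. We ask how much of the saving could be obtained just by choosing better branching variables.

If dominance-based branching has a tree with $s$ leaves and fixes at most $H$ variables to one per branch, we show that classic variable branching has a tree with at most $s^H$ leaves. The exponent is optimal for every $H$. For all the polynomial-time overlap techniques together, we show that a tree of polynomial size can be replaced by a classic tree of size $2^{O(\sqrt n\log^{3/2}n)}$, provided the number of rows is polynomial. Size $2^{\Omega(\sqrt n)}$ can be necessary, even with arbitrary disjunctions on the binary variables and all valid inequalities of the joint mixing set with a knapsack constraint. Exact overlap pruning, which is NP-hard, can reduce the smallest tree from size $2^{\Omega(n)}$ to size $O(n)$.

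## 1 Introduction

A chance-constrained program (CCP) with random right-hand side has the form
$$\min\{c^\top x:\ \mathbb P\{Tx\ge\xi\}\ge1-\epsilon,\ x\in\mathcal X\},\tag{CCP}$$
with a polyhedron $\mathcal X$, a matrix $T$ with $m$ rows, and $\epsilon\in(0,1)$. As in sample average approximation, let $\xi$ be drawn uniformly from a list of scenarios $\xi^1,\dots,\xi^n\in\mathbb R^m_+$, and put $q=\lfloor\epsilon n\rfloor<n$. The usual mixed integer formulation [16, 18] minimizes $c^\top x$ subject to
$$Tx=v,\quad x\in\mathcal X,\tag{1}$$
$$v\ge\xi^i(1-z_i),\quad i\in[n],\tag{2}$$
$$\textstyle\sum_{i=1}^nz_i\le q,\tag{3}$$
$$v\in\mathbb R^m_+,\quad z\in\{0,1\}^n.\tag{4}$$

Much of the work on this formulation strengthens its linear programming (LP) relaxation. Luedtke et al. [16] used mixing inequalities for this purpose. Küçükyavuz [15], Abdi and Fukasawa [1], Zhao et al. [20], and Kılınç-Karzan et al. [13] found further valid inequalities for the set $\mathcal M$ defined by (2)–(4), the *joint mixing set with a knapsack constraint*.

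A second line of work discards redundant solutions. Ruszczyński [18] introduced the dominance inequalities $z_i\le z_j$ for $\xi^i\le\xi^j$. Lv et al. [17] showed that these leave the LP bound unchanged and act by removing *overlap*: since $z_i=1$ does not force $v\not\ge\xi^i$, the same $x$ is explored on both sides of a branching. They proposed dominance-based branching, together with an exact and a polynomial-time procedure for overlap-oriented node pruning and variable fixing. In their experiments these techniques reduce the number of nodes substantially.

Those comparisons keep the rule for selecting the branching variable fixed. They therefore leave a basic question unanswered: *is overlap an obstacle for every classic search tree, or can a better choice of branching variables avoid its cost?* We answer it by comparing the smallest trees with and without overlap information.

Smallest trees were used as a benchmark by Dey et al. [8], who computed them for small CCPs. Lower bounds for general disjunctions are known for several other problems [5, 7, 9, 11]. The study of dominance in branch-and-bound includes early work of Ibaraki [12], and general dominance rules have recently been treated as proof systems [10, 14]. These works do not bound the gain from scenario dominance or overlap removal. We know of no earlier nontrivial upper bound on that gain for smallest trees, and of no superpolynomial lower bound.

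### 1.1 Contributions and outline

Let $\tau_V$ and $\tau_D$ be the least numbers of leaves under classic variable branching and under dominance-based branching. Let $\tau_A$ and $\tau_E$ be the least numbers when the latter is combined with the polynomial-time or the exact procedure of [17], respectively.

- **Dominance.** Let $H=\max_j|\{i:\xi^i\ge\xi^j\}|$. Every instance satisfies $\tau_V\le\tau_D^H$. For each $H$ this is tight up to the constant factor $H!$ (Theorem 3.1 and Proposition 3.2).
- **Polynomial-time pruning and fixing.** Every instance satisfies $\tau_V\le((n+1)(\tau_A+m))^{O(\sqrt{n\log n})}$ (Theorem 4.2). The exponent is optimal up to a factor $O(\log^{3/2}n)$.
- **Cuts and general disjunctions.** There are instances with $\tau_D\le\sqrt n+1$ that require $2^{\sqrt n-3}$ leaves without overlap information, even with arbitrary disjunctions on $z$ and all valid inequalities for $\mathcal M$. The same lower bound holds on instances that have no dominance pairs and $\tau_A=O(n)$ (Theorem 5.1).
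- **Exact pruning.** There are instances with $\tau_E=O(n)$ and $\tau_A,\tau_V=2^{\Omega(n)}$ (Theorem 5.3).

The upper bounds come from one observation. A node inside an overlap has spent part of the budget (3) on scenarios that are satisfied anyway. When its LP bound is compared with that of another node, the wasted budget can pay for variables on which it has never branched.

Section 2 makes this precise. Sections 3 and 4 prove the upper bounds, Section 5 proves the exponential separations, and Section 6 concludes.

### 1.2 Notations and assumptions

We write $[n]=\{1,\dots,n\}$ and denote unit vectors by $e_k$. For $J\subseteq[n]$, let $\xi^J$ be the componentwise maximum of $\xi^i$ over $i\in J$, with $\xi^\varnothing=0$. The optimal value $\mathrm{OPT}$ is assumed finite.

A *node* is a pair $N=(N_0,N_1)$ of disjoint subsets of $[n]$, indexing the variables $z_i$ fixed to zero and to one. The other indices are *free*. A node $N'$ *extends* $N$ if $N_0\subseteq N_0'$ and $N_1\subseteq N_1'$. Let $\beta(N)$ be the LP bound at $N$, equal to $+\infty$ if the LP is infeasible. We call $N$ *closed* if $\beta(N)\ge\mathrm{OPT}$. A node is closed whenever $|N_1|>q$ or no index is free.

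Trees start at $(\varnothing,\varnothing)$, and each leaf must be closed or pruned by a rule of Section 2.1. Thus we measure the work needed to prove optimality. As for the optimal trees of [8], any free variable may be chosen for branching, whether or not it is fractional in an LP solution.

## 2 Wasted budget in the search tree

We first recall the techniques of [17], and then prove the comparison of LP bounds on which both simulations rest.

### 2.1 Four kinds of search trees

A **V-tree** branches on a free index $j$ by fixing $z_j=0$ in the left child and $z_j=1$ in the right child.

A **D-tree** uses dominance-based branching. The left child adds $N_j^-$ to $N_0$ and the right child adds $N_j^+$ to $N_1$, where
$$N_j^-=\{i:\xi^i\le\xi^j\},\qquad N_j^+=\{i:\xi^i\ge\xi^j\}.$$
At every node of a D-tree, $j\in N_1$ implies $N_j^+\subseteq N_1$. By [17, Section 3.2], D-trees also describe variable branching after the dominance inequalities have been added.

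An **A-tree** uses dominance-based branching and runs Algorithm 1 of [17] at each node. For $|N_1|\le q$, let $L_k(N)$ be the larger of $\xi_k^{N_0}$ and the $(q-|N_1|+1)$-st largest value of $\xi^i_k$ over the free indices $i$. The second term is omitted if there are too few free indices. Stated one fixing at a time, the algorithm applies the following rules until the node is pruned or no rule applies.

- (A1) Prune $N$ if $|N_1|>q$, or if $\xi^j\le L(N)$ for some $j\in N_1$.
- (A2) Fix a free $z_i$ to zero if $|N_1|=q$ or $\xi^i\le L(N)$.
- (A3) Fix a free $z_i$ to one if $\xi^j\le\max\{\xi^i,L(N)\}$ for some $j\in N_1$.

An **E-tree** uses the exact procedure of [17, Section 4.1] in place of Algorithm 1. Let $\mathcal C(N)$ be the set of $(v,z)\in\mathcal M$ that obey the fixings of $N$ and the implications $z_i=1\Rightarrow v\not\ge\xi^i$ for all $i$. The node is pruned if $\mathcal C(N)=\varnothing$. Otherwise every $z_i$ that is constant on $\mathcal C(N)$ is fixed.

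The numbers $\tau_V,\tau_D,\tau_A,\tau_E$ are the least numbers of leaves of these four kinds of trees.

### 2.2 Exchanging wasted budget for fixings

For a node $Z=(Z_0,Z_1)$, define the sets of *satisfied* and *wasted* scenarios by
$$\mathcal S(Z)=\{i:\xi^i\le\xi^{Z_0}\},\qquad \mathcal W(Z)=Z_1\cap\mathcal S(Z).$$
Note that $Z_0\subseteq\mathcal S(Z)$. A node $N$ is *available* at $Z$ if $N_0\subseteq\mathcal S(Z)$. Its *deficit* at $Z$ is
$$\delta_Z(N)=|N_1\setminus Z_1|-|\mathcal W(Z)\setminus N_1|.\tag{5}$$
When $Z$ is extended, the sets $Z_1$, $\mathcal S(Z)$, and $\mathcal W(Z)$ can only grow. Hence available nodes stay available, and deficits do not increase.

**Lemma 2.1.** *If $N$ is available at $Z$ and $\delta_Z(N)\le0$, then $\beta(Z)\ge\beta(N)$.*

*Proof.* Let $(x,v,z)$ be feasible for the LP at $Z$. Then $v\ge\xi^i$ for all $i\in\mathcal S(Z)$. Define $z'$ to be one on $N_1$, zero on $N_0\cup(\mathcal W(Z)\setminus N_1)$, and equal to $z$ elsewhere. Only entries indexed by $\mathcal S(Z)$ are lowered, so (2) holds at $(v,z')$. Moreover,
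$$\sum_iz_i'\le\sum_iz_i+|N_1\setminus Z_1|-|\mathcal W(Z)\setminus N_1|\le q.$$
Thus $(x,v,z')$ is feasible for the LP at $N$ and has the same objective value. ∎

**Example 2.2.** Let $\xi^1=(1,0)^\top$, $\xi^2=(2,0)^\top$, and $\xi^3=(0,1)^\top$. At $Z=(\{2\},\{1\})$, scenario 1 is wasted. The node $N=(\{1,2\},\{3\})$ is available with deficit zero. So $Z$ inherits the bound of a node with $z_3=1$, although $z_3$ is free at $Z$.

**Remark 2.3.** Lemma 2.1 remains true if the LP is strengthened by $(v,z)\in\operatorname{conv}\mathcal M$. A point of $\operatorname{conv}\mathcal M$ that obeys the fixings of $Z$ is a convex combination of points of $\mathcal M$ that obey them, and the affine map $(v,z)\mapsto(v,z')$ sends each of these into $\mathcal M$. The same argument applies to the hulls of subsystems given by subsets of the $m$ rows, with or without (3), and to intersections of such hulls. The upper bounds in Sections 3 and 4 therefore also hold when both trees use one of these relaxations.

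## 3 The gain from dominance-based branching

In this section we simulate D-trees by V-trees and show that the resulting exponent cannot be improved.

### 3.1 The simulation

The obvious simulation branches on the variables of $N_j^+$ one after another and attaches a copy of the left subtree to each zero branch. This is how conjunction queries are simulated by ordinary decision trees; see, e.g., [6]. It can turn $s$ leaves into $2^{s-1}$ or more when $H=2$. We avoid the blow-up by always moving to the smallest subtree that Lemma 2.1 makes accessible.

**Theorem 3.1.** *Suppose that a D-tree has $s$ leaves and that each of its right branches fixes at most $H\ge1$ new variables to one. Then $\tau_V\le s^H$. In particular, $\tau_V\le\tau_D^H$ for $H=\max_j|N_j^+|$.*

*Proof.* Let $\mathcal T$ be the D-tree. For a node $a=(N_0^a,N_1^a)$ of $\mathcal T$, let $s(a)$ be the number of leaves in its subtree.

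*Step 1: the construction.* Let $Z$ be a node of the V-tree under construction. Among the nodes of $\mathcal T$ that are available at $Z$ with nonpositive deficit, choose one, $g$, with $s(g)$ minimum. The root of $\mathcal T$ is always a candidate. If $g$ is a leaf, then $Z$ is closed by Lemma 2.1, and we make it a leaf.

Otherwise $\mathcal T$ branches at $g$ on some $j$, with left child $g^0$ and right child $g^1$. If $j\in\mathcal S(Z)$, then $g^0$ would be available with the same deficit as $g$, contradicting minimality. Hence $j\notin\mathcal S(Z)$, and $N_j^+$ is disjoint from $\mathcal S(Z)$. Write
$$N_j^+\setminus(N_1^g\cup Z_1)=\{u_1,\dots,u_\ell\}.$$
These indices are free at $Z$, and $\ell\le H$. The node $g^1$ is available with deficit $\delta_Z(g)+\ell$, so minimality gives $\ell\ge1$. Either $j\in Z_1$, or $j$ belongs to the displayed set, in which case we take $u_1=j$.

Branch on $u_1,u_2,\dots$ in turn, stopping at the first zero. This creates nodes $Z^0,\dots,Z^{\ell-1}$ and $Z^*$. At $Z^i$, the variables $u_1,\dots,u_i$ are one and $u_{i+1}$ is zero. At $Z^*$, all $\ell$ variables are one. Continue recursively from these nodes. The process ends because every step fixes a variable.

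The new nodes have three properties.

- (a) At $Z^i$, $0\le i<\ell$, the node $g^0$ is available with nonpositive deficit.
- (b) The deficit of $g^1$ is nonpositive at $Z^*$ and at most $H-i$ at $Z^i$.
- (c) For $1\le i<\ell$, every node $a$ of $\mathcal T$ satisfies $\delta_{Z^i}(a)\le\delta_Z(a)-1$.

Property (a) holds because $\xi^j\le\xi^{u_{i+1}}$ gives $N_j^-\subseteq\mathcal S(Z^i)$. Property (b) holds because each new one lowers the first term of (5) for $g^1$. For (c), there are two cases. If $j\in N_1^a$, then $u_1\in N_j^+\subseteq N_1^a$, so the first term of (5) drops. If $j\notin N_1^a$, then the subtracted term grows, because $j\in\mathcal W(Z^i)\setminus\mathcal W(Z)$.

*Step 2: a potential.* Let $Y(Z)$ be the set of vectors $y$ of $H$ positive integers such that
$$|\{r:y_r>s(a)\}|\le\max\{\delta_Z(a),0\}\quad\text{for every node $a$ of $\mathcal T$ available at }Z.\tag{6}$$
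(Such sets are known as vector parking functions [19]; we need no facts about them.) The set $Y(Z)$ contains $(1,\dots,1)$. It lies in $[s]^H$, by (6) for the root, and it can only shrink when $Z$ is extended. It therefore suffices to prove
$$|Y(Z^*)|+\sum_{i=0}^{\ell-1}|Y(Z^i)|\le|Y(Z)|.\tag{7}$$
Indeed, induction then shows that the V-tree has at most $|Y(Z)|\le s^H$ leaves below $Z$.

*Step 3: proof of (7).* Let $\lambda\ge\mu$ be the two numbers $s(g^0)$ and $s(g^1)$, so that $\lambda+\mu=s(g)$. By (a) and (b), one of the nodes $Z^0,Z^*$ has its set $Y$ inside $[\lambda]^H$, and the other has it inside $[\mu]^H$. Rename the former $Z'$ and the latter $Z^H$. Put $I=\{1,\dots,\ell-1\}\cup\{H\}$.

Let $i\in I$ and $y\in Y(Z^i)$. Then $y\in[\lambda]^H$, and the $i$-th smallest entry of $y$ is at most $\mu$. Both statements are clear for $i=H$. For $i<H$, the first follows from (a). The second follows from (a) if $\mu=s(g^0)$, and from (b) if $\mu=s(g^1)$.

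Define $\varphi_i(y)$ by adding $\lambda$ to the $i$-th smallest entry of $y$, with ties broken by position. We check that $\varphi_i(y)$ satisfies (6) for each node $a$ available at $Z$.

- If $\delta_Z(a)\le0$, then $s(a)\ge s(g)=\lambda+\mu$, and no entry of $\varphi_i(y)$ exceeds $s(a)$.
- If $\delta_Z(a)\ge1$ and $i<H$, then by (c) at most $\delta_Z(a)-1$ entries of $y$ exceed $s(a)$. Only one entry is changed.
- If $\delta_Z(a)\ge1$ and $i=H$, then $y\in Y(Z)$ and a largest entry is raised. The number of entries above $s(a)$ either stays the same or changes from zero to one.

Thus $\varphi_i(y)\in Y(Z)$. Exactly one entry of $\varphi_i(y)$ exceeds $\lambda$. Subtracting $\lambda$ from it recovers $y$, and the rank of that position in $y$ recovers $i$. So the maps $\varphi_i$, $i\in I$, are injective and have disjoint images. These images also avoid $Y(Z')\subseteq Y(Z)\cap[\lambda]^H$. This proves (7). ∎

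### 3.2 Optimality of the exponent

**Proposition 3.2.** *For all integers $b,H\ge1$, there is an instance with $\max_j|N_j^+|=H$ such that*
$$\tau_D\le b+1\qquad\text{and}\qquad\tau_V\ge\binom{b+H}{H}\ge\frac{(b+1)^H}{H!}.$$

*Proof.* Take $m=2b$, $v=x$, and $q=H$. For each $t\in[b]$, create a *block* of $H$ copies of $e_t$ and one *singleton* scenario $e_{b+t}$. Minimize $\sum_{t\le b}x_t$ over
$$\mathcal X=\Big\{x\in[0,1]^{2b}:\sum_{t\le b}x_{b+t}\le b-\tfrac12\Big\}.$$
Every LP solution spends at least $1/2$ of the budget on the singletons. Hence the LP is infeasible when a whole block is fixed to one, and $\mathrm{OPT}=b$.

Branch by dominance on one scenario of each block in turn. Each right child is infeasible, and the last left child has bound $b$. Thus $\tau_D\le b+1$.

Now let $|Z_0|<b$ and $|Z_1|<H$. Some block $t$ and some singleton $e_{b+t'}$ avoid $Z_0$. Give the free variables of this block the value $1/(2H)$, give this singleton the value $1/2$ if it is free, and set the other free variables to zero. Take $x_t=1-1/(2H)$, $x_{b+t'}=1/2$, and all other entries of $x$ equal to one. This point is feasible for the LP at $Z$ and has value below $b$.

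Consequently a V-tree must keep branching until it has fixed $b$ zeros or $H$ ones. By Pascal's recurrence it has at least $\binom{b+H}{H}$ leaves. ∎

## 4 The gain from polynomial-time pruning and fixing

Rules (A1)–(A3) can be effective when there are no dominance pairs, and Section 5 will show that Theorem 3.1 does not extend to them. Here we bound their gain in terms of $n$. We first reduce all the rules to one pruning test, and then simulate that test.

### 4.1 Reduction to a single pruning test

For $j\in[n]$ and $k\in[m]$, let $U_{jk}=\{i:\xi^i_k\ge\xi^j_k\}$. Call $j\in N_1$ a *witness* for the node $N$ if, for every $k\in[m]$,
$$U_{jk}\cap N_0\ne\varnothing\qquad\text{or}\qquad|U_{jk}\cup N_1|>q.\tag{8}$$

**Lemma 4.1.** *There is a tree that uses only classic variable branching, has at most $(n+1)\tau_A$ leaves, and in which every leaf is closed or has a witness.*

*Proof.* For $|N_1|\le q$ and any $j$ and $k$, the inequality $\xi^j_k\le L_k(N)$ implies (8). Indeed, if $\xi_k^j=0$, then $U_{jk}=[n]$ and $n>q$. Otherwise $U_{jk}$ contains an index of $N_0$ or at least $q-|N_1|+1$ free indices. If $|N_1|>q$, then (8) holds trivially. So every node pruned by (A1) has a witness.

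Take a smallest A-tree. At each branching fix the branching variable $z_j$ first, and perform all other fixings one at a time. For each of these other fixings, the opposite value produces a node with a witness.

- If $z_i$ is fixed to zero by dominance, then $j\in N_0\cap U_{ik}$ for all $k$. So $i$ is a witness after setting $z_i=1$.
- If $z_i$ is fixed to one by dominance, then $i\in U_{jk}$ for all $k$. So $j$ is a witness after setting $z_i=0$.
- If $z_i$ is fixed by (A2), then $i$ is a witness after setting $z_i=1$, by the first paragraph.
- If $z_i$ is fixed by (A3) on account of $j'\in N_1$, then each row $k$ has $i\in U_{j'k}$ or $\xi^{j'}_k\le L_k(N)$. So $j'$ is a witness after setting $z_i=0$.

Replace each such fixing by a branching whose other child is a leaf. Every root-to-leaf path of the A-tree contains at most $n$ fixings, so at most $n\tau_A$ leaves are added. ∎

### 4.2 The simulation

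The first phase below is the greedy restriction argument of Clegg et al. [4]; see also [3]. After it, a small amount of wasted budget is enough for Lemma 2.1 to apply. The second phase collects that amount.

**Theorem 4.2.** *Let $h=\lceil\sqrt{n\ln(n+1)}\rceil$. Every instance satisfies*
$$\tau_V\le\big((n+1)(\tau_A+m)\big)^{4h+1}.$$
*In particular, if $m$ and $\tau_A$ are polynomial in $n$, then $\tau_V\le2^{O(\sqrt n\log^{3/2}n)}$.*

*Proof.* Put $K=(n+1)(\tau_A+m)$, and let $\mathcal T$ be the tree of Lemma 4.1. Let $\mathcal F$ consist of all sets $U_{jk}$ and the sets $N_1$ of all leaves $N$ of $\mathcal T$. Then $|\mathcal F|\le K$.

We use the following count twice. If every path of a variable branching tree has at most $\rho$ zero branches, then the tree has at most $(n+1)^\rho$ leaves, because a leaf is determined by the depths of those branches. The same holds with one branches in place of zero branches.

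*Phase 1: removing large sets.* Call $F\in\mathcal F$ *large* at $Z$ if $F\cap Z_0=\varnothing$ and $|F\setminus Z_1|>h$. A set that is not large stays so under extension. While large sets exist, branch on a free index contained in the greatest number of them.

By averaging, this index lies in more than a fraction $h/n$ of the large sets. None of those is large in the zero branch. So no large set survives $\rho=\lceil(n/h)\ln K\rceil$ zero branches, and the phase ends with at most
$$(n+1)^\rho\le(n+1)K^{(n/h)\ln(n+1)}\le K^{h+1}$$
nodes. From now on, $Z$ denotes an extension of one of these nodes. Call $Z$ *nearly full* if $|Z_1|>q-2h$.

*Claim. Let $N$ be a leaf of $\mathcal T$ that is available at $Z$, with $\delta_Z(N)\le0$ and $N_1\cap Z_0=\varnothing$. Then $Z$ is closed, or $Z$ is nearly full, or $N_1\cap\mathcal S(Z)\neq\varnothing$.*

If $N$ is closed, so is $Z$ by Lemma 2.1. Otherwise $N$ has a witness $j$, and we may assume $j\notin\mathcal S(Z)$. Choose a row $k$ with $\xi^j_k>\xi_k^{Z_0}$. Then $U_{jk}$ is disjoint from $\mathcal S(Z)$, which contains both $Z_0$ and $N_0$. By (8), $|U_{jk}\cup N_1|>q$. The sets $U_{jk}$ and $N_1$ avoid $Z_0$ and are not large, so each has at most $h$ elements outside $Z_1$. Hence $|Z_1|>q-2h$, which proves the claim.

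*Phase 2: collecting wasted budget.* While $Z$ is neither closed nor nearly full, perform a *round* by walking down $\mathcal T$ from its root. At a node of $\mathcal T$ that branches on $j$, proceed as follows.

- If $j\in\mathcal S(Z)$, go left.
- If $j\in Z_1\setminus\mathcal S(Z)$, go right.
- Otherwise $j$ is free at $Z$. Branch on $z_j$ in the V-tree. In each child, update $Z$ and continue in the matching direction.

Different outcomes of a round reach different leaves of $\mathcal T$, so a round has at most $K$ outcomes.

A round ends at a leaf $N$ with $N_0\subseteq\mathcal S(Z)$ and $N_1\subseteq Z_1$, so the claim applies. Unless $Z$ is now closed or nearly full, some $j\in N_1$ belongs to $\mathcal W(Z)$. This $j$ was not satisfied when the walk turned right at it. Therefore $\mathcal W(Z)$ has grown during the round.

Suppose that $|\mathcal W(Z)|\ge h$. Follow the path of $\mathcal T$ that goes left exactly at the indices in $\mathcal S(Z)$. Its leaf $N$ is available and has $N_1\cap\mathcal S(Z)=\varnothing$. Since $N_1$ avoids $Z_0$ and is not large,
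$$\delta_Z(N)=|N_1\setminus Z_1|-|\mathcal W(Z)|\le0.$$
By the claim, $Z$ is closed or nearly full. So at most $h$ rounds occur on any path, and Phase 2 multiplies the number of leaves by at most $K^h$.

*Phase 3: finishing.* At a nearly full node, branch until $|Z_1|>q$ or no index is free. All resulting leaves are closed. Each path takes at most $2h$ further one branches, so this phase multiplies the number of leaves by at most $(n+1)^{2h}\le K^{2h}$.

The total is at most $K^{h+1}K^hK^{2h}=K^{4h+1}$. ∎

For dominance alone, the two simulations can be combined.

**Corollary 4.3.** *If $\tau_D\ge2$, then $\ln\tau_V=O\big(\sqrt{n\ln\tau_D}\,\ln(n+1)\big)$. In particular, $\tau_V=2^{\Omega(n)}$ implies $\tau_D=2^{\Omega(n/\log^2n)}$.*

*Proof.* For any integer $h\ge1$, run Phase 1 with $\mathcal F=\{N_j^+:j\in[n]\}$ and $K=n+1$. From each resulting node, run the construction of Theorem 3.1 on a smallest D-tree. The set $N_j^+$ used in Step 1 avoids $Z_0$ and is not large, so $\ell\le h$. That proof therefore applies with $h$ in place of $H$, and
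$$\tau_V\le(n+1)^{\lceil(n/h)\ln(n+1)\rceil}\,\tau_D^h.$$
Take $h=\lceil\ln(n+1)\sqrt{n/\ln\tau_D}\,\rceil$ and use $\ln\tau_D\le n$. ∎

## 5 Exponential separations

We first show that the square root in Theorem 4.2 is needed, even for methods much stronger than variable branching. We then show that the theorem fails for the exact procedure.

### 5.1 General disjunctions and mixing cuts

A *convex certificate* is a finite family of convex sets $Q\subseteq\mathbb R^n$ that covers $\{0,1\}^n$ and has the following property: for each $Q$, every point satisfying (1), $(v,z)\in\operatorname{conv}\mathcal M$, and $z\in Q$ has $c^\top x\ge\mathrm{OPT}$. Let $\tau_G$ be the least size of such a family.

Consider a branch-and-cut tree that branches on arbitrary linear disjunctions covering the binary vectors $z$, such as splits, and uses any cuts valid for $\mathcal M$. Its leaves form a convex certificate. So $\tau_G$ is a lower bound for all such trees, and in particular $\tau_G\le\tau_V$. As in [5, 7, 9], we bound it by taking convex combinations of integer points that lie in the same leaf.

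**Theorem 5.1.** *Let $b\ge2$ and $w\ge1$ be integers, and let $B=\sum_{i=0}^w\binom bi$.*

*(i) There is an instance with $n=b(2w+1)$ and $m=3b$ such that $\tau_D\le b+1$ and $\tau_G\ge B/2$.*

*(ii) There is an instance with $n=b(2w+1)+w+1$ and $m=3b+n$, in which no scenario dominates another, such that $\tau_A\le(w+2)(b+1)$ and $\tau_G\ge B/2$.*

*For $b=2w$, both instances satisfy $\tau_G\ge2^{\sqrt n-3}$.*

*Proof.* (i) Index the rows by $(t,0),(t,1),(t,2)$ for $t\in[b]$. Block $t$ consists of

- one scenario $j_t$, equal to $e_{t0}$;
- a group $G_{t1}$ of $w$ copies of $e_{t0}+e_{t1}$;
- a group $G_{t2}$ of $w$ copies of $e_{t0}+e_{t2}$.

Take $v=x$ and $q=w(b+1)$. Minimize $\sum_tx_{t0}$ over
$$\mathcal X=\{x\in[0,1]^{3b}:x_{t1}+x_{t2}\le1\text{ for all }t\}.$$
Every LP solution spends at least $w(2-x_{t1}-x_{t2})\ge w$ of the budget on block $t$. Fixing a whole block to one therefore requires a budget of $2w+1+(b-1)w=q+1$, and makes the LP infeasible. Violating one group in each block is feasible, so $\mathrm{OPT}=b$.

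The set $N_{j_t}^+$ is all of block $t$. Branching on $j_1,\dots,j_b$ in turn thus gives a D-tree with $b+1$ leaves.

For $R\subseteq[b]$ with $|R|\le w$ and $\sigma\in\{1,2\}^b$, let $z(R,\sigma)$ be the indicator vector of
$$\{j_t:t\in R\}\cup\bigcup_{t\in[b]}G_{t\sigma_t}.$$
These $2^bB$ vectors are distinct and satisfy (3). Fix a member $Q$ of a convex certificate and consider the vectors $z(R,\sigma)$ lying in $Q$. Let $R^*$ be the union of their sets $R$, and let $D$ be the set of $t$ for which $\sigma_t$ takes both values among them. We claim that
$$R^*\cap D=\varnothing\qquad\text{or}\qquad|D|\le1.\tag{9}$$

Suppose instead that $t\in R^*\cap D$ and $t'\in D\setminus\{t\}$. Choose three vectors in $Q$, the last two possibly equal:
$$z^1=z(R,\sigma)\text{ with }t\in R,\qquad z^2=z(R',\sigma')\text{ with }\sigma'_t\ne\sigma_t,\qquad z^3=z(R'',\sigma'')\text{ with }\sigma''_{t'}\ne\sigma_{t'}.$$
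Move the ones of $G_{t\sigma'_t}$ from $z^2$ to $z^1$. Then move those of $G_{t\sigma''_t}$ from $z^3$ to $z^2$, and those of $G_{t'\sigma_{t'}}$ from $z^1$ to $z^3$. Each group is moved into a vector that is zero on it at that moment. The resulting vectors $\hat z^1,\hat z^2,\hat z^3$ are therefore binary. Each has as many ones as before, and their sum is unchanged. Moreover, $\hat z^1$ is one on all of block $t$.

Let $\hat v^r$ be the componentwise maximum of the scenarios $\xi^i$ with $\hat z^r_i=0$. Then $(\hat v^r,\hat z^r)\in\mathcal M$. The average $(\bar v,\bar z)$ of these three points lies in $\operatorname{conv}\mathcal M$, and $\bar z=(z^1+z^2+z^3)/3\in Q$.

For any block $p$, the sum $\hat v^r_{p1}+\hat v^r_{p2}$ is two minus the number of groups of that block on which $\hat z^r$ is one. Over $r=1,2,3$ these numbers total three. So $\bar v_{p1}+\bar v_{p2}=1$, and $\bar v\in\mathcal X$. Since $\hat v^1_{t0}=0$, the objective value of $\bar v$ is at most $b-1/3$. This contradicts the definition of a certificate and proves (9).

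In the first case of (9), $Q$ contains at most $2^{|R^*|}2^{|D|}\le2^b$ of the vectors $z(R,\sigma)$. In the second it contains at most $2B\le2^{b+1}$. Hence $\tau_G\ge2^bB/2^{b+1}=B/2$.

(ii) Start from the instance in (i). Give each scenario a *private* row, in which it equals one and the other old scenarios equal zero. Then add $w+1$ new scenarios. Each of them equals one in all the private rows and in one further row of its own, and all unspecified entries are zero. The new entries of $x=v$ lie in $[0,1]$ and have zero cost. Keep $q$ unchanged.

The private rows make the old scenarios pairwise incomparable. The rows $(t,0)$ prevent an old scenario from lying below a new one, and a new scenario lies below no other scenario because of its own row. We still have $\mathrm{OPT}=b$. The proof of $\tau_G\ge B/2$ applies with $z_i=0$ on the new scenarios.

To build an A-tree, consider a node $N$ that is neither pruned nor closed after (A1)–(A3) have been applied. If $N_0$ contains no new scenario, branch on a free new scenario. One exists, since fixing all of them to one requires a budget of $wb+w+1>q$. This stage ends with at most $w+2$ nodes.

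Once $N_0$ contains a new scenario, $L(N)$ is one in every private row. Then $\xi^{j_t}\le\max\{\xi^i,L(N)\}$ for every $i$ in block $t$. If $j_t\in N_1$ at an unpruned node, (A1) shows that block $t$ avoids $N_0$, and (A3) shows that it has no free index. The whole block then lies in $N_1$, so the node is closed. A node with every $j_t$ in $N_0$ is also closed. We can therefore keep branching on a free $j_t$, and each right child is a leaf. This gives $\tau_A\le(w+2)(b+1)$.

Finally, for $b=2w$ we have $B\ge2^{b-1}$, and $n\le(b+1)^2$ in both instances. Hence $\tau_G\ge2^{b-2}\ge2^{\sqrt n-3}$. ∎

For $b=2w$, instance (ii) has $m=O(n)$ and $\tau_A=O(n)$. So the exponent in Theorem 4.2 cannot be replaced by $o(\sqrt n/\log n)$.

Every row of this instance is nonzero in at most $2w+1\le q$ scenarios. The quantile bounds at the root are thus zero, and the preprocessing of [17, Section 3.3] creates no dominance pairs either. Lv et al. [17, Section 5.4] observed that their pruning and fixing still help when dominance pairs are almost absent. Part (ii) shows that the benefit can then be superpolynomial.

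**Remark 5.2.** The upper bounds need the assumption of equal probabilities. In instance (i) with $w=b$, merge each group into one scenario carrying the total probability of the group. The proof is unchanged, with (3) replaced by the weighted knapsack constraint. The new instance has $3b$ scenarios and $\max_j|N_j^+|=3$, yet $\tau_D\le b+1$ and $\tau_G\ge2^{b-1}$.

### 5.2 The exact procedure

Our last construction encodes vertex cover on disjoint triangles, a standard hard example for variable branching [2].

**Theorem 5.3.** *For every $b\ge1$, there is an instance with $n=6b$ and $m=3b$ such that*
$$\tau_E\le3b+1,\qquad\tau_V\ge3^{b-3},\qquad\tau_A\ge\frac{3^{b-3}}{n+1}.$$

*Proof.* Let the rows be the vertices of $b$ disjoint triangles. Create a scenario $e_k$ for each vertex $k$ and a scenario $e_k+e_{k'}$ for each edge $kk'$. Put $q=5b-1$. The continuous variables are $x_0\ge0$ and $x_k=v_k\in[0,1]$. Minimize $x_0$ subject to $x_k+x_{k'}\le1+x_0$ for every edge $kk'$.

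If $v$ violates all $3b$ edge scenarios, then $\{k:v_k<1\}$ is a vertex cover. So $v$ also violates at least $2b$ vertex scenarios, which exceeds the budget. It follows that $\mathrm{OPT}=1$, and that $\mathcal C(N)=\varnothing$ whenever $N_1$ contains all edge scenarios. A node with an edge scenario in $N_0$ is closed. Branching on free edge scenarios thus gives $\tau_E\le3b+1$.

Now consider any variable branching tree in which every leaf is closed or has a witness. By Lemma 4.1, both lower bounds follow if we show that it has at least $3^{b-3}$ leaves.

For each of the $3^b$ minimum vertex covers $C$, let $J_C$ consist of all edge scenarios and the vertex scenarios of $C$. Then $|J_C|=5b=q+1$. The indicator vector of $J_C$ leads to a leaf $N$ with $N_1\subseteq J_C$ and $N_0\cap J_C=\varnothing$. We show that $|J_C\setminus N_1|\le3$.

Suppose that $N$ has a witness $j$. Choose $k\in C$ with $\xi^j_k=1$. The set $U_{jk}$ consists of the vertex $k$ and its two edges, so it lies in $J_C$ and avoids $N_0$. By (8), $|N_1|+3\ge q+1$, as required.

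Suppose that $N$ is closed. If $|N_1|\le q-1$, put $\eta=1/(5b)$, and let $z$ be one on $N_1$, equal to $\eta$ on $J_C\setminus N_1$, and zero elsewhere. Take $x_k=1-\eta$ for $k\in C$, $x_k=1$ for the other vertices, and $x_0=1-\eta$. This point is feasible for the LP at $N$ and has value below one, a contradiction. Hence $|N_1|\ge q$.

In both cases, $N_1$ contains the two vertices of $C$ in all but at most three triangles. At most $27$ covers can therefore lead to the same leaf, and there are at least $3^{b-3}$ leaves. ∎

## 6 Conclusion

For equally likely scenarios, classic variable branching can match dominance-based branching up to a polynomial of degree $H$, and this degree is exact. Without a bound on $H$, a tree of polynomial size that uses the polynomial-time techniques of [17] can require a classic tree of size $2^{n^{1/2+o(1)}}$, and never more when $m$ is polynomial. General disjunctions and cuts from the joint mixing set do not remove this gap. With exact pruning, or with unequal probabilities, the gap can be $2^{\Omega(n)}$.

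These results concern smallest trees. The simulations start from a given tree and do not supply a variable selection rule for a solver. Theorem 5.1 does not cover cuts whose validity depends on $\mathcal X$ or on the branching constraints. A factor $O(\log^{3/2}n)$ also remains between the upper and lower bounds on the exponent in Theorem 4.2.
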